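# On the Lower Semicontinuity of the Solution Sets of Convex Multivalued Vector Quasiequilibrium Problems: A Homotopy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multivalued vector quasiequilibrium problems in a strictly convex Banach space. The data are continuous, the constraints are compact and convex, and the equilibrium mapping is a compact family of cone-convex functions vanishing on the diagonal. We give a homotopy condition on the unperturbed problem under which the weak and middle solution sets (of intersection type) are lower semicontinuous for every perturbation in this class. No monotonicity is assumed. The condition is also necessary if the space is infinite dimensional, or if the problem has $q$ criteria and the dimension is at least $2q+1$. For $q\ne1,3,7$, necessity fails in dimension $2q$. In infinite dimensions, each of the other four solution sets either coincides with one of these two or is emptied by some perturbation.

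**Key Words.** Quasiequilibrium problems, lower semicontinuity, scalarization, essential compact fields, homotopy groups of spheres.

## 1. Introduction

Anh and Khanh (Ref. 1), extending Ref. 2, attached six solution sets to a parametric multivalued vector quasiequilibrium problem. Their Theorem 2.1 gives lower semicontinuity under two hypotheses: the fixed point set of the constraint map is lower semicontinuous, and the set on which the equilibrium relation holds is open. Their Theorem 2.2 replaces openness by a strict form of the relation. See Ref. 3 for variational relation problems. These hypotheses are very restrictive when the equilibrium mapping vanishes on the diagonal, as it does in vector optimization and variational inequalities (Remark 2.1).

Two later approaches treat that case. The first uses linear scalarization, together with strict monotonicity or a substitute for it, and gives sufficient conditions (Refs. 4–7). The second uses gap functions and gives necessary and sufficient conditions for a given parametric family (Refs. 8, 9). Its hypothesis is a uniform bound outside neighborhoods of the perturbed solution sets, so it involves those sets. Stability under *all* perturbations was studied for fixed points by Fort and O'Neill (Refs. 10, 11), and for vector optimization in, e.g., Ref. 12.

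Our aim is to decide, from the unperturbed problem alone, whether the solution set is lower semicontinuous under all perturbations. For the convex class (A1)–(A2) below, Theorem 2.1 gives a condition that is always sufficient. It is also necessary in infinite dimensions and, for $q$ criteria, in dimension at least $2q+1$. We know of no earlier characterization of this kind for these problems. The class is narrower than that of Ref. 1, but within it both hypotheses of Theorem 2.1 of Ref. 1 are dispensed with.

Essential fields and Lemma 2.2 come from Granas' theory (Ref. 13). Lemma 3.1 adapts a known extension criterion for robust zeros (Ref. 14, Lemma 3.3). The use of stable homotopy for underdetermined equations is classical (Ref. 15). The main new point is necessity. A perturbation of the scalarized problems may depend arbitrarily on the weight, and it has to be replaced by a perturbation of the vector problem itself.

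Section 2 states the main theorem and proves sufficiency. Section 3 proves necessity. Section 4 shows how to check the condition and treats the sharpness of the dimension bound. Section 5 deals with the remaining solution sets. We now formulate the problems.

Let $X\neq\{0\}$ be a real Banach space with a strictly convex norm, taken Euclidean if $\dim X<\infty$. Every separable or reflexive Banach space has an equivalent strictly convex norm. We write $\pi_A$ for the nearest point map onto a compact convex set $A$. Let $Y$ be a normed space, $C\ne Y$ a closed convex cone, and $e\in\operatorname{int}C$. Let $\Sigma$ be a nonempty compact Hausdorff space and $P$ a Hausdorff space, whose elements play the role of $(\lambda,\mu,\eta)$ in Ref. 1. We assume throughout:

**(A1)** $K,G:X\times P\to2^X$ are continuous, with nonempty compact convex values and relatively compact ranges.

**(A2)** $F(x,t,y,p)=\{f(x,t,\sigma,y,p):\sigma\in\Sigma\}$. The $Y$-valued map $f$ is defined and continuous on the set where $t\in G(x,p)$ and $y\in K(x,p)$. It is $C$-convex in $y$ and vanishes when $y=x$.

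Let $\alpha_1$ be the relation $F(x,t,y,p)\not\subseteq-\operatorname{int}C$, and $\alpha_2$ the relation $F(x,t,y,p)\cap-\operatorname{int}C=\emptyset$. The set $S_{\mathrm r\alpha}(p)$ consists of the $x\in K(x,p)$ for which $\alpha$ holds with the following quantifiers over $y\in K(x,p)$ and $t\in G(x,p)$:

$$\forall y\,\exists t\quad(\mathrm r=\mathrm w),\qquad \exists t\,\forall y\quad(\mathrm r=\mathrm m),\qquad \forall t\,\forall y\quad(\mathrm r=\mathrm s).$$

We fix the problem at a parameter $p_0$ and omit $p_0$ from its data. A *perturbation* is any family satisfying (A1)–(A2), with the same $X,Y,C,\Sigma$ and any $P$, whose member at $p_0$ is this problem.

A point $x_0\in S_{\mathrm r\alpha}(p_0)$ is *persistent* if, for every perturbation, each neighborhood of $x_0$ meets $S_{\mathrm r\alpha}(p)$ for all $p$ near $p_0$. Thus $S_{\mathrm r\alpha}$ is lower semicontinuous (lsc) at $p_0$ for every perturbation exactly when all solutions are persistent.

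## 2. Lower Semicontinuity

In Sections 2–4, $\mathrm r\in\{\mathrm w,\mathrm m\}$ and $S=S_{\mathrm r\alpha_1}$. Let $K_0$ and $U$ be the closed convex hulls of $K(X)$ and $G(X)$. Both are compact. Let $\mathcal Y=C(U\times\Sigma,Y)$, with the sup norm, and let $\mathcal C$ be the cone of $C$-valued functions. Its interior consists of the $\operatorname{int}C$-valued functions. Put

$$W_{\mathrm w}=\{\xi\in\mathcal Y^*:\ \xi\ge0\text{ on }\mathcal C,\ \xi(e)=1\}.$$

Let $W_{\mathrm m}\subseteq W_{\mathrm w}$ consist of the functionals $g\mapsto\omega(g(u,\cdot))$, where $u\in U$ and $\omega\in C(\Sigma,Y)^*$ is positive with $\omega(e)=1$. The set of *weights* $W=W_{\mathrm r}$ is norm bounded, and it is compact in the weak* topology, which we use.

The problem *has $q$ criteria* if $U$ is a point and $\dim W=q-1<\infty$. Then $W_{\mathrm m}=W_{\mathrm w}$ is convex. The basic case is a single-valued $f(x,y)$ with $C=\mathbb R^q_+$, where $W$ is a simplex.

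For $y\in K(x,p)$, $\xi\in W$ and $\theta>0$, define

$$g_{x,y,p}(u,\sigma)=f(x,\pi_{G(x,p)}u,\sigma,y,p),\qquad \varphi(x,\xi,y,p)=\xi(g_{x,y,p}),$$

$$b_\theta(x,\xi,p)=\operatorname*{argmin}_{y\in K(x,p)}\big[\varphi(x,\xi,y,p)+\theta\|y-x\|^2\big],\qquad R_\theta=x-b_\theta .$$

So $R_\theta$ is the usual proximal residual of the scalarized problem. The function $\varphi$ is continuous, and convex in $y$. The minimizer is unique, and by Berge's theorem it is continuous in $(x,\xi,p,\theta)$.

**Lemma 2.1.**

(i) $R_\theta(x,\xi,p)=0$ if and only if $x\in K(x,p)$ and $\varphi(x,\xi,\cdot,p)\ge0$ on $K(x,p)$. In this case $x\in S(p)$.

(ii) If $x\in S(p)$ and $G(x,p)\subseteq U$, then such a weight $\xi$ exists. It can be chosen so that

$$\xi(g)=\xi\big(g(\pi_{G(x,p)}\cdot,\cdot)\big)\quad\text{for all }g\in\mathcal Y.\tag{1}$$

*Proof.* (i) If $x=b_\theta$, comparison with $x+\tau(y-x)$ gives
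$$0\le\tau\varphi(x,\xi,y,p)+\theta\tau^2\|y-x\|^2 .$$
Divide by $\tau$ and let $\tau\downarrow0$. The converse is clear. Weights are negative on $-\operatorname{int}\mathcal C$, so each $g_{x,y,p}$ then has a value outside $-\operatorname{int}C$. For $\mathrm r=\mathrm m$, such a value occurs at the point $u$ defining $\xi$. Hence $x\in S(p)$.

(ii) For $\mathrm r=\mathrm w$, the convex set $\{g_{x,y,p}:y\in K(x,p)\}+\mathcal C$ misses $-\operatorname{int}\mathcal C$, and separation gives $\xi$. For $\mathrm r=\mathrm m$, take $u=t$ from the definition of a solution and separate in $C(\Sigma,Y)$. Finally, replace $\xi$ by the right side of (1). This is again a weight, and $\varphi(x,\xi,\cdot,p)$ is unchanged because the projection is idempotent. □

Put $R=R_{1/2}(\cdot,\cdot,p_0)$, and let $Z\subseteq X\times W$ be its zero set. The set $Z$ is compact and projects onto $S(p_0)$.

Let $V\subseteq X$ be a closed ball. A *field* on $V\times W$ is a map $x-c(x,\xi)$, where $c$ is continuous with relatively compact range. A *homotopy of fields* is defined in the same way with an extra variable $\tau\in[0,1]$. Zero sets of fields and of homotopies are compact. A field with no zero on a closed set is bounded away from $0$ there.

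**Definition 2.1.** $R$ is *inessential on $V$* if, for every closed set $A\subseteq V\times W$ disjoint from $Z$, some zero-free field on $V\times W$ agrees with $R$ on $A$. It is *essential at $x_0$* if it is inessential on no closed ball centered at $x_0$.

Inessentiality passes to smaller balls. Hence the points at which $R$ is essential form a closed subset of $S(p_0)$.

**Theorem 2.1.** Assume (A1)–(A2), and let $S=S_{\mathrm w\alpha_1}$ or $S_{\mathrm m\alpha_1}$.

(i) If $R$ is essential at $x_0$, then $x_0$ is persistent.

(ii) The converse holds in each of the following cases:

- (a) $\dim X=\infty$;
- (b) the problem has $q$ criteria, and either $q=1$ or $\dim X\ge2q+1$.

In these cases, $S$ is lsc at $p_0$ for every perturbation if and only if $R$ is essential at every point, or equivalently at a dense set of points, of $S(p_0)$.

**Lemma 2.2** (cf. Ref. 13). Let $H_\tau$ be a homotopy of fields on $V\times W$ with no zero on a closed set $A$. If $H_1$ agrees on $A$ with a zero-free field, then so does $H_0$.

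*Proof.* By appending a linear homotopy, we may assume that $H_1$ is zero-free. The set $B$ of points at which some $H_\tau$ vanishes is compact and misses $A$. Choose a continuous $\chi:V\times W\to[0,1]$ equal to $0$ on $A$ and to $1$ on $B$. Then $H_{\chi(x,\xi)}(x,\xi)$ is the required field. □

*Proof of Theorem 2.1(i).* Take a perturbation and a closed ball $V$ centered at $x_0$. Choose a closed set $A$, disjoint from $Z$, on which $R$ agrees with no zero-free field.

For $p$ near $p_0$, the homotopy $(1-\tau)R+\tau R_{1/2}(\cdot,\cdot,p)$ has no zero on $A$. Otherwise there would be a net of such zeros with $p\to p_0$. Their $x$-components lie in the compact closed convex hull of $K(X\times P)$, so a subnet would converge to a point of $A\cap Z$.

By Lemma 2.2, $R_{1/2}(\cdot,\cdot,p)$ has a zero in $V\times W$. By Lemma 2.1, $S(p)$ meets $V$. □

**Remark 2.1.** Under (A2), the strictness hypothesis of Theorem 2.2 of Ref. 1 fails at every solution, as one sees by taking $y=x$. The openness hypothesis of Theorem 2.1 of Ref. 1 makes $S(p_0)$ relatively open in $\{x:x\in K(x)\}$. If $K(x)$ is constant and a solution exists, it therefore forces every feasible point to be a solution. Theorem 2.1 above has neither restriction.

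## 3. Necessity of the Condition

We first remove the zeros by a small perturbation that depends on the weight.

**Lemma 3.1.** Let $R$ be inessential on $V$, and let $\theta>0$. There is a continuous map $\delta$ from $X\times W$ into a finite-dimensional subspace of $X$ such that $\|\delta\|<\theta$ everywhere and $\inf_{V\times W}\|R_\theta-\delta\|>0$.

*Proof.* Put $\varepsilon=\theta/6$ and $A=\{(x,\xi)\in V\times W:\|R_\theta\|\ge\varepsilon\}$. Varying $\theta$ joins $R_\theta$ to $R$ without changing the zero set. By Lemma 2.2, some zero-free field $x-c$ equals $R_\theta$ on $A$.

Take a Schauder projection $\Pi$ on a compact set containing $K_0$ and the range of $c$. Choose it to move points by less than $\min\{\varepsilon,\inf\|x-c\|\}$, with values in a finite-dimensional subspace $X_0$ containing the center of $V$. On the compact set $N=(V\cap X_0)\times W$, the map $g=x-\Pi c$ takes values in $X_0\setminus\{0\}$. Define on $N$

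$$\tilde g=\begin{cases}g&\text{if }\|R_\theta\|\ge\varepsilon,\\ \min\{1,2\varepsilon/\|g\|\}\,g&\text{if }\|R_\theta\|\le\varepsilon.\end{cases}$$

The formulas agree where $\|R_\theta\|=\varepsilon$, since $\|g\|\le2\varepsilon$ there.

The map $\Delta=x-\Pi b_\theta-\tilde g:N\to X_0$ has norm at most $4\varepsilon$. Extend it continuously to $X\times W$, with values in $X_0$ and the same bound. The field $x-\Pi b_\theta-\Delta$ has no zero on $V\times W$, because a zero would lie in $N$, where the field equals $\tilde g$. This field is $R_\theta-\delta_0$, where $\delta_0=\Pi b_\theta-b_\theta+\Delta$ has relatively compact range and norm at most $5\varepsilon$. A sufficiently close Schauder approximation $\delta$ of $\delta_0$ has the required properties. □

The next lemma supplies the perturbations.

**Lemma 3.2.** Suppose that for each $\theta\in\{1,\frac12,\frac13,\dots\}$ we are given:

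- a continuous $d:X\to X$ with relatively compact range and $\|d\|\le\theta$;
- an integer $l\ge0$ and a linear injection $J:\mathbb R^l\to X$ whose range meets $\operatorname{span}K_0$ only at $0$, with $\|Jz\|\le\theta$ on $Q=[-1,1]^l$;
- continuous $Y$-valued maps $\ell_i(x,t,\sigma)$, $1\le i\le l$, with $\sum_i\|\ell_i\|\le\theta$.

Then there is a perturbation with $P=\{0,1,\frac12,\dots\}$, $p_0=0$ and $G$ unchanged, such that $K(x,\theta)=K(x)+d(x)+JQ$ and

$$f(x,t,\sigma,y+d(x)+Jz,\theta)=f(x,t,\sigma,y)+\theta\|y-x\|^2e+\sum_iz_i\ell_i(x,t,\sigma)-n_\theta(x,t,\sigma)\tag{2}$$

for $y\in K(x)$, $z\in Q$ and a suitable map $n_\theta$.

*Proof.* Condition (A1) holds because, for each $\theta$, the added terms lie in a compact subset of the ball of radius $2\theta$. The map $(y,z)\mapsto y+Jz$ is an affine homeomorphism of $K_0\times Q$ onto its image. So the right side of (2), without $n_\theta$, defines a continuous map $\tilde f$ that is $C$-convex on $K(x,\theta)$. With $\tilde f=f$ at $\theta=0$, it is jointly continuous there as well. Put

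$$n_\theta(x,t,\sigma)=\max\{0,\,1-\operatorname{dist}(x,K(x,\theta))/\theta\}\;\tilde f(x,t,\sigma,\pi_{K(x,\theta)}x,\theta).$$

Then (2) vanishes on the diagonal. Suppose that $(x,t,\sigma,\theta)\to(\bar x,\bar t,\bar\sigma,0)$ along a net on which the first factor is nonzero. Then $\pi_{K(x,\theta)}x\to\bar x\in K(\bar x)$, and the second factor tends to $f(\bar x,\bar t,\bar\sigma,\bar x)=0$. Hence (A2) holds. □

Let $x=y+d(x)+Jz$ belong to $S(\theta)$ for this perturbation, and take $\xi$ from Lemma 2.1(ii). Then $x$ minimizes the scalarization of (2) over $K(x,\theta)$, and the variables $y$ and $z$ separate. Therefore

$$y=b_\theta(x,\xi),\qquad z\text{ minimizes }z'\mapsto\sum_iz_i'\,\xi\big(\ell_i(x,\pi_{G(x)}\cdot,\cdot)\big)\text{ on }Q,\tag{3}$$

where $b_\theta$ refers to the unperturbed problem.

*Proof of Theorem 2.1(ii)(a).* The idea is to force each solution to record its own weight in the coordinates $z$.

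Let $R$ be inessential on a ball $V$ centered at $x_0$, and fix $\theta$. Take $\delta$ from Lemma 3.1 and put $\kappa=\inf_{V\times W}\|R_\theta-\delta\|$. Let $B_0$ be the closed $\theta$-ball of a finite-dimensional subspace containing the values of $\delta$, and let $K_1=K_0+B_0$.

The span of $K_1$ is a countable union of compact sets, so it has infinite codimension by Baire's theorem. Choose $v_1,v_2,\dots$ linearly independent modulo this span, with $\sum\|v_i\|<\min\{\theta,\kappa/2\}$. The set $H=\{\sum z_iv_i:|z_i|\le1\}$ is compact.

By the Stone–Weierstrass theorem, followed by radial retraction onto $B_0$, there are $g_1,\dots,g_l\in\mathcal Y$ and a continuous $\hat\delta:X\times\mathbb R^l\to B_0$ such that

$$\|\hat\delta(x,L\xi)-\delta(x,\xi)\|<\kappa/2\ \text{ on }(K_1+H)\times W,\qquad L\xi:=(\xi(g_i))_{i\le l}.$$

After rescaling, $LW\subseteq Q$. Put $Jz=\sum_{i\le l}z_iv_i$. The $Q$-coordinate of a point of $K_1+JQ$ is well defined and continuous. Extend it to a continuous map $\zeta:X\to Q$. Apply Lemma 3.2 with

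$$d(x)=\hat\delta(x,\zeta(x)),\qquad \ell_i(x,t,\sigma)=\varepsilon\big(\zeta_i(x)e-g_i(t,\sigma)\big),$$

where $\varepsilon>0$ is so small that $\sum\|\ell_i\|\le\theta$.

Suppose that $x=y+d(x)+Jz\in S(\theta)\cap V$. Since $y+d(x)\in K_1$, we have $\zeta(x)=z$. By (1) and (3), $z$ minimizes $\langle z-L\xi,\cdot\rangle$ on $Q$. Comparison with $L\xi\in Q$ gives $z=L\xi$. Thus $R_\theta(x,\xi)=\hat\delta(x,L\xi)+Jz$, so $\|R_\theta(x,\xi)-\delta(x,\xi)\|<\kappa$. This contradicts the definition of $\kappa$.

Hence $S(\theta)\cap V=\emptyset$ for every $\theta\neq0$ in $P$, and $x_0$ is not persistent. □

In finite dimensions there may be no room for the coordinates $z$, and we remove the dependence on the weight topologically. Besides standard homotopy theory (Ref. 16), we use three results.

**(T1)** (Ref. 17, Chapter 6.) If $T$ is closed in an oriented $N$-manifold $\mathcal M$, then $H_i(\mathcal M,\mathcal M\setminus T)\cong\check H_c^{N-i}(T)$, naturally in $T$. A proper continuous surjection of locally compact separable metric spaces with contractible fibers induces isomorphisms on $\check H_c^*$ (Vietoris–Begle).

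**(T2)** (Freudenthal; Ref. 16.) If $O$ is a $c$-connected CW complex, the canonical map $O\to\Omega^k(O\wedge\mathbb S^k)$ is $(2c+1)$-connected.

**(T3)** (The finite-dimensional form of Uspenskij's selection theorem; Refs. 18, 19.) A multifunction with open graph and nonempty $(n-1)$-connected values, on a paracompact space of covering dimension at most $n$, has a continuous selection.

**Lemma 3.3.** Let $X=\mathbb R^n$, and let the problem have $k+1$ criteria, with $k\ge1$ and $n\ge2k+3$. Let $B$ be the open ball of radius $\theta$ about $0$. Suppose that $\delta:V\times W\to B$ is continuous and nowhere equal to $R_\theta$. Then there is a continuous $d:V\to B$ with $d(x)\notin R_\theta(x,W)$ for all $x\in V$.

*Proof.* Identify $W$ affinely with a convex body in $\mathbb R^k$ such that $0\in\operatorname{int}W$ and $W\subseteq\{|\xi|<\frac12\}$. Let $D$ be the closed unit ball of $\mathbb R^k$. Choose a continuous $\chi:D\to[0,1]$ equal to $1$ for $|\xi|\le\frac12$ and to $0$ on $\partial D$. In Steps 1–3 we fix $x\in V$ and put

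$$g=R_\theta(x,\cdot),\qquad T=g(W),\qquad\Gamma=\{(g(\xi),\xi):\xi\in W\},\qquad c=n-k-2\ge2,$$

$$O=B\setminus T,\qquad M=(B\times\mathbb R^k)\setminus(T\times W),\qquad M'=(B\times\mathbb R^k)\setminus\Gamma .$$

*Step 1: $O$, $M$ and $M'$ are $c$-connected.* Write $\varphi(x,\xi,y)=a_0(y)+\langle\xi,a(y)\rangle$. For $y=b_\theta(x,\xi)$ and $y'=b_\theta(x,\xi')$, strong convexity gives

$$\langle\xi-\xi',a(y')-a(y)\rangle\ge2\theta|y-y'|^2 .$$

Since $|u+v|^2\ge4\langle u,v\rangle$, it follows that

$$|(\xi-a(y))-(\xi'-a(y'))|^2\ge8\theta|y-y'|^2 .$$

So $T$ is a Lipschitz image of a subset of $\mathbb R^k$. Hence $T\times W$ and its subset $\Gamma$ are Lipschitz images of subsets of $\mathbb R^{2k}$.

If a compact set $T'\subseteq\mathbb R^N$ is a Lipschitz image of a subset of $\mathbb R^l$, then its complement in a nonempty open convex set is $(N-l-2)$-connected. Indeed, a map of $\mathbb S^i$ into the complement can be smoothed and then extended to a smooth disc in the convex set. For $i\le N-l-2$, the differences between points of $T'$ and points of the disc form a null set. So an arbitrarily small translate of the disc misses $T'$. This proves Step 1.

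*Step 2: the inclusion $M\subseteq M'$ is a weak homotopy equivalence.* The weights for which a given $y$ equals $b_\theta(x,\xi)$ are defined by affine inequalities. So $g$ has compact convex fibers. Both $\Gamma\cap(B\times\mathbb R^k)$ and $(T\cap B)\times W$ therefore project properly onto $T\cap B$ with convex fibers. By (T1), the inclusion between them induces isomorphisms on $\check H^*_c$, and then $M\subseteq M'$ induces isomorphisms on homology. Both spaces are simply connected, so Whitehead's theorem applies.

*Step 3.* Let $\mathcal L$ be the space of continuous maps $u:D\to M'$ with $u(\xi)=(0,\xi)$ on $\partial D$. Put $\iota(d)(\xi)=(\chi(\xi)d,\xi)$. We claim that $\iota:O\to\mathcal L$ is $n$-connected.

Let $O^*$ be the quotient of $O\times D$ obtained by collapsing $O\times\{\xi\}$ for each $\xi\in\partial D$. The formula for $\iota$ defines a map $O^*\to M$. It sends the open sets $\{|\xi|<\frac12\}$ and $\{\xi\notin W\}$, which cover $O^*$, into the open sets $O\times\mathbb R^k$ and $B\times(\mathbb R^k\setminus W)$, which cover $M$. Radial deformations in $\xi$ show that it is a homotopy equivalence on each of the two sets and on their intersection. It is therefore a weak equivalence (Ref. 16, Section 4.K).

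Together with Step 2, this shows that $\mathcal L$ is weakly equivalent to the space of maps $D\to O^*$ that are the identity on $\partial D$. Collapsing a disc $\{d_0\}\times D$ gives a homotopy equivalence $O^*\to O\wedge\mathbb S^k$. Under these equivalences, $\iota$ becomes the map in (T2). The claim follows, since $2c+1=2n-2k-3\ge n$.

*Step 4.* Now let $x$ vary, and write $O_x$, $M'_x$, $\mathcal L_x$. By hypothesis,

$$u_x(\xi)=\big(\chi(\xi)\,\delta(x,\pi_W\xi),\ \xi\big)$$

defines an element of $\mathcal L_x$. Let $\mathcal B$ be the Banach space of continuous maps $[0,1]\times D\to\mathbb R^{n+k}$ that vanish on the boundary of $[0,1]\times D$. Define

$$\Psi(x)=\big\{(d,v)\in B\times\mathcal B:\ (1-\tau)\iota(d)(\xi)+\tau u_x(\xi)+v(\tau,\xi)\in M'_x\ \text{ for all }\tau,\xi\big\}.$$

At $\tau=0$ the condition says that $d\in O_x$. Thus $\Psi(x)$ is homeomorphic to the homotopy fiber of $\iota:O_x\to\mathcal L_x$ over $u_x$. By Step 3, it is nonempty and $(n-1)$-connected. The graph of $x\mapsto M'_x$ is open and $[0,1]\times D$ is compact, so the graph of $\Psi$ is open. By (T3), $\Psi$ has a continuous selection. Its first component is the required map $d$. □

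*Proof of Theorem 2.1(ii)(b).* By (a), we may assume $\dim X<\infty$. Let $R$ be inessential on a ball $V$ centered at $x_0$. For each $\theta$, Lemmas 3.1 and 3.3 give a continuous $d$ on $V$ with $|d|<\theta$ and $d(x)\notin R_\theta(x,W)$. If $q=1$, then $W$ is a point and Lemma 3.1 alone suffices.

Apply Lemma 3.2 with $d\circ\pi_V$ and $l=0$. By (3), a point $x\in S(\theta)\cap V$ would satisfy $R_\theta(x,\xi)=d(x)$ for some $\xi$, which is impossible. So $x_0$ is not persistent. □

## 4. Verification of the Condition and Examples

**Proposition 4.1.** Suppose that every ball centered at $x_0$ contains an open set $O$ for which there is a continuous $\xi(\cdot):\overline O\to W$ such that the Leray–Schauder degree of $x\mapsto R(x,\xi(x))$ on $O$ is defined and nonzero. Then $R$ is essential at $x_0$.

*Proof.* Let $A$ be the graph of $\xi(\cdot)$ over $\partial O$. A field agreeing with $R$ on $A$ has the same degree along the graph of $\xi(\cdot)$, and so has a zero. □

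**Remark 4.1.** If $x_0$ is the only zero of some $R(\cdot,\xi_0)$, the degree is $1$. Every solution has this property when $K(x)$ is constant, $f=f(x,y)$, and $f(x,y)+f(y,x)\in-\operatorname{int}C$ for $x\ne y$. Within our class, the lower semicontinuity obtained from strict monotonicity, as in Refs. 4–6, is thus a special case. Monotonicity is needed only at $p_0$.

Now let $X=\mathbb R^n$, and let the problem have $q$ criteria. Call $(x_0,\xi_0)\in Z$ *regular* if $\xi_0\in\operatorname{ri}W$ and $Z$ is a $C^1$ submanifold near this point, say of dimension $j$. Put $\nu=n+q-1-j$. Choose a chart identifying a neighborhood of the point with $\mathbb R^j\times\mathbb R^\nu$, the point with the origin, and $Z$ with $\mathbb R^j\times\{0\}$. The *normal map* is the restriction

$$R:\{0\}\times\mathbb S^{\nu-1}\to\mathbb R^n\setminus\{0\}.$$

We regard it as null-homotopic if $\nu=0$.

**Proposition 4.2.** Suppose that $(x_0,\xi_0)$ is regular and is the only point of $Z$ over $x_0$. Then $R$ is essential at $x_0$ if and only if the normal map is not null-homotopic.

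*Proof.* If the normal map is not null-homotopic, take $A=\{0\}\times\varepsilon\mathbb S^{\nu-1}$ with $\varepsilon$ small. Any field agreeing with $R$ on $A$ vanishes somewhere on the disc bounded by $A$.

Conversely, suppose that it is null-homotopic. Let $D^j$ and $D^\nu$ be the closed unit balls. By compactness of $Z$, there is a ball $V$ centered at $x_0$ with $Z\cap(V\times W)\subseteq\operatorname{int}D^j\times\{0\}$. Let $A\subseteq V\times W$ be closed and disjoint from $Z$. For small $\varepsilon$, the tube $D^j\times\varepsilon D^\nu$ misses $A$, and $\partial D^j\times\varepsilon D^\nu$ misses $V\times W$. The restriction of $R$ to $D^j\times\varepsilon\mathbb S^{\nu-1}$ is null-homotopic, so it extends over the tube without zeros. Using this extension in the tube and $R$ elsewhere gives a zero-free field on $V\times W$ equal to $R$ on $A$. □

**Corollary 4.1.** Let $n\ge2q+1$. Assume that $Z$ is semialgebraic, as it is for semialgebraic data, and that $Z$ has only one point over each solution. Then $S$ is lsc at $p_0$ for every perturbation if and only if the regular points are dense in $Z$ and no normal map is null-homotopic. In this case $\dim S(p_0)\le q-1$.

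*Proof.* The projection $Z\to S(p_0)$ is a homeomorphism, and $Z$ is a $C^1$ submanifold near each point of an open dense subset.

Suppose that $Z$ misses $V\times\operatorname{ri}W$, and take $\bar\xi\in\operatorname{ri}W$. Then $R(x,(1-\tau)\xi+\tau\bar\xi)$ is zero-free on $V\times W$ for $0<\tau\le1$. By Lemma 2.2, $R$ is inessential on $V$. So if $R$ is essential at all solutions, the regular points are dense. The equivalence now follows from Theorem 2.1 and Proposition 4.2.

If $j>q-1$, then $\nu<n$ and the normal map is null-homotopic. This gives the bound on the dimension. □

Thus stability is decided here by elements of the stable homotopy groups of spheres $\pi^s_{q-1-j}$, which are degrees when $j=q-1$. The following example shows that higher homotopy classes do occur, and that the bound $2q+1$ is sharp for $q\neq1,3,7$.

**Example 4.1.** Let $q\ge2$ and $X=\mathbb R^{q-1}\times\mathbb R^{q+1}$. Let $K=B_1\times B_2$ be the product of the closed unit balls. Take $G=\{0\}$, $\Sigma$ a point, $C=\mathbb R^q_+$ and $e=(1,\dots,1)$. Let $a_1,\dots,a_q\in\mathbb R^{q-1}$ be the vertices of a simplex with $0$ in its interior.

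Let $\gamma:\partial K\to\mathbb S^q$ be continuous and equal to a constant $c$ on $B_1\times\partial B_2$. Every class in $\pi_{2q-1}(\mathbb S^q)$ has such a representative, since it has one that is constant outside a small cell. Let $h:X\to\mathbb R^{q+1}$ be the positively homogeneous extension of $\gamma$. Consider the vector variational inequality given by

$$f_i(x,y)=\langle a_i,y_1-x_1\rangle+\langle h(x),y_2-x_2\rangle,\qquad i=1,\dots,q.$$

Identifying $\xi$ with $a=\sum\xi_ia_i$, we get

$$R(x,a)=\big(x_1-\pi_{B_1}(x_1-a),\ x_2-\pi_{B_2}(x_2-h(x))\big),\qquad S(p_0)=\{0\}\cup(B_1\times\{-c\}).$$

*Claim 1: $R$ is essential at every point of $B_1\times\{-c\}$.* By closedness, it suffices to treat $\bar x=(\bar x_1,-c)$ with $|\bar x_1|<1$. Put $a(x)=x_1-\bar x_1$. Near $\bar x$,

$$R(x,a(x))=\big(x_1-\bar x_1,\ x_2-\pi_{B_2}(x_2-|x_2|c)\big),$$

and this vanishes only at $\bar x$. Since $-c=\pi_{B_2}(-c-|x_2|c)$ and projections are nonexpansive, $\langle R(x,a(x)),x-\bar x\rangle\ge0$. The degree on small balls is therefore $1$, and Proposition 4.1 applies.

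*Claim 2: $R$ is essential at $0$ exactly when the $(q-1)$-fold suspension of $\gamma$ is not null-homotopic.* The only point of $Z$ over $0$ is $(0,0)$, and near it $R(x,a)=(a,h(x))$. Apply Proposition 4.2 with $j=0$.

*Claim 3: $0$ is persistent whenever $\gamma$ is not null-homotopic.* Let $V$ be the ball of radius $\rho\le\frac14$ about $0$, and let $B'$ be the closed ball of radius $\frac12$. Choose $\beta>0$ with $\max_i\langle a_i,z\rangle\ge\beta|z|$ for all $z$, and let $0<\varepsilon<\min\{\beta,\rho/2\}$.

Given a perturbation, let $f^p_i(x,y)$ be the components of $f$ at $t=\pi_{G(x,p)}0$. For $p$ near $p_0$, we have $B'\subseteq K(x,p)$ for all $x\in V$, and $|f^p_i-f_i|\le\varepsilon/4$ on $V\times B'$. Hence every subgradient of $f_i^p(x,\cdot)$ at $x$ is within $\varepsilon$ of $(a_i,h(x))$.

Suppose that $S(p)\cap V=\emptyset$. For each $x\in V$ there is then a point $y$ with $f_i^p(x,y)<0$ for all $i$, and by convexity we can take $y\in B'$. A partition of unity gives a continuous choice $y(x)$, and $y(x)\ne x$. The unit vector $v(x)=(v_1,v_2)$ in the direction $y(x)-x$ satisfies

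$$\beta|v_1|+\langle h(x),v_2\rangle<\varepsilon .$$

It follows that $v_2\ne0$ on $V$. On $\partial V$ we have $|h|\ge\rho/2$, so $v_2$ is not a positive multiple of $h$ there. Thus $h|_{\partial V}$ is linearly homotopic to $-v_2$ in $\mathbb R^{q+1}\setminus\{0\}$. Since $-v_2$ extends over $V$ without zeros, $\gamma$ is null-homotopic. This proves Claim 3.

We make two choices of $\gamma$.

(a) Let $q=2$ and let $\gamma$ represent the Hopf map, whose suspension is not null-homotopic. By Theorem 2.1(i), $S$ is lsc at $p_0$ for every perturbation. The solution set is a segment together with an isolated point, so neither Theorems 2.1–2.2 of Ref. 1 nor strict monotonicity apply. Proposition 4.1 does not detect the isolated point either. Near $0$, the map $R(x,a(x))$ can vanish only at $0$, and adding a small constant to its first component removes that zero.

(b) Let $q\notin\{1,3,7\}$ and let $\gamma$ represent the Whitehead square of the identity of $\mathbb S^q$. This class is nonzero by Adams' theorem (Ref. 20), and its suspension is zero. All solutions are persistent, although $R$ is not essential at $0$. So Theorem 2.1(ii) fails when $\dim X=2q$.

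**Remark 4.2.** For $q\ge2$ and $\dim X\le2q$, we prove only sufficiency. We have not decided whether the bound $2q+1$ is sharp for $q=3$ and $q=7$.

## 5. Comparison of the Six Solution Sets

If $\Sigma$ is a point, then $\alpha_1$ and $\alpha_2$ coincide, and Theorem 2.1 covers $S_{\mathrm w\alpha_2}$ and $S_{\mathrm m\alpha_2}$. In infinite dimensions, no solution is persistent in the remaining cases.

**Theorem 5.1.** Assume (A1)–(A2) and $\dim X=\infty$. Let either $\mathrm r=\mathrm s$, or $\alpha=\alpha_2$ with $\Sigma$ having at least two points. Then there is a perturbation with $P=\{0,1,\frac12,\dots\}$ and $p_0=0$ such that $S_{\mathrm r\alpha}(\theta)=\emptyset$ for all $\theta\ne0$.

*Proof.* For each $\theta$, choose $v\notin\operatorname{span}(K_0\cup U)$ with $\|v\|\le\theta$. We use Lemma 3.2 with $d=0$, $l=1$, $Jz=zv$ and $\ell_1=\theta ae/\|e\|$, where the function $a$, with values in $[-1,1]$, is specified below. If $x=y+zv\in K(x,\theta)$ and $z'\in[-1,1]\setminus\{z\}$, then (2) and the diagonal condition give

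$$f(x,t,\sigma,y+z'v,\theta)=\theta(z'-z)\,a\,e/\|e\|.\tag{4}$$

Suppose first that $\alpha=\alpha_2$ and $\Sigma$ has at least two points. Take a continuous $a=a(\sigma)$ attaining both $1$ and $-1$. For a suitable $\sigma$, the value (4) lies in $-\operatorname{int}C$ for every $t$. So $S_{\mathrm w\alpha_2}(\theta)$ is empty, and so are its subsets $S_{\mathrm m\alpha_2}(\theta)$ and $S_{\mathrm s\alpha_2}(\theta)$.

For $\mathrm r=\mathrm s$, also put $G(x,\theta)=G(x)+[-1,1]v$. Each point of this set decomposes uniquely and continuously as $t+av$, with $t\in G(x)$ and $|a|\le1$. Use these $t$ and $a$ on the right side of (2). The proof of Lemma 3.2 is unchanged. For one of $a=\pm1$, the value (4) lies in $-\operatorname{int}C$ for every $\sigma$. So $S_{\mathrm s\alpha_1}(\theta)$ and its subset $S_{\mathrm s\alpha_2}(\theta)$ are empty. □
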